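# The exact size exponent for simulating γ-scaled posteriors with log-linear HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli HMM (BHMM) classifiers are known to be equivalent to log-linear HMM (LLHMM) classifiers of the same size. The best reported training criterion for them, however, uses posteriors in which every word score is raised to a power $0<\gamma<1$. We determine how far the equivalence extends to these posteriors.

Fix $\gamma$, the image height, a lexicon of $W$ words and a total variation error $\varepsilon$. The scaled posterior of any classifier with $n$ states per word is simulated, on all images for which every word has a positive score, by an unscaled LLHMM with separate word models of $O(n^d)$ states. Some BHMMs require $\Omega((n/\ln n)^d)$ states, for the same integer $d$. For fixed $\gamma$ and $\varepsilon\to0$, uniformly in $W\ge2$,

$$d=(1+o(1))\,\frac{W\ln^2(1/\varepsilon)}{4\pi^2\gamma}.$$

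Moreover, $d=\Theta(W)$ as $W\to\infty$ for every fixed $0<\varepsilon<1$. If the simulator must keep the spellings and share its character models, no size suffices in general. The lower bounds concern worst-case posteriors, not classification error.

*Keywords:* Bernoulli HMM, Log-linear HMM, MMI, Temperature scaling, Lower bounds, Rational approximation

## 1. Introduction

Generative and log-linear HMM classifiers often define the same posteriors (Heigold et al., 2011). Giménez et al. (2014) established such an equivalence for binary images and used it to train BHMMs by maximum mutual information (MMI). Their lowest error on the RIMES database came from γ-MMI, which raises each word score to a power $\gamma$ before normalizing (Schlüter and Macherey, 1998; Povey, 2003). With $\gamma=10^{-3}$, the error fell from about 19.5% to about 15%. They left the reason open and suggested machine precision as a possible cause.

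This raises a question about the reach of their equivalence. Scaling the score of each *path* merely multiplies the log-linear parameters by $\gamma$. In γ-MMI the power is taken *after* the sum over paths. The recognized word is unchanged, but the posterior being fitted need not belong to an HMM of the same size. How large must an ordinary LLHMM be to reproduce it?

The same operation is known as temperature scaling in work on calibration (Guo et al., 2017; Mattei and Loureiro, 2026). Wegmann and Gillick (2010) studied experimentally whether MMI can compensate for score scales. The closest result on representation is due to Vergari et al. (2021). For structured-decomposable circuits, which include HMMs, they construct each fixed integer power in polynomial size and show that exact real powers are #P-hard in general. That does not settle our question. A simulator may err slightly, and it may multiply all its word scores by a common function of the image. We shall see that it can then have polynomial size for every fixed lexicon and error.

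The closest lower-bound techniques convert small nonnegative factorizations into low-degree polynomials (Chan et al., 2016; Göös et al., 2016; Kothari et al., 2017). Those theorems determine the exponent of the size up to a constant factor. We adapt the random restriction argument of Chan et al. so that it tolerates the unknown common function and loses nothing in the exponent. To evaluate the exponent, we start from the theorem of Stahl (2003) on rational approximation of $x^\gamma$ in one variable.

Our contributions are as follows.

1. For fixed $\gamma$, $W$, $\varepsilon$ and image height, we show that the worst-case simulation size lies between $\Omega((n/\ln n)^d)$ and $O(n^d)$. Here $d$ is the least degree of a rational approximation of the scaling map with nonnegative coefficients and a common denominator (Theorem 1).
2. For fixed $\gamma$, we find the asymptotic value of $d$ as $\varepsilon\to0$, including its leading constant, uniformly in $W$ (Theorem 2a).
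3. We show that $d$ grows linearly with $W$ for any fixed error in $(0,1)$, even 0.99 (Theorem 2b).
4. We give a nine-word classifier that no LLHMM with the same spellings and shared characters can simulate to arbitrary accuracy, whatever its size (Proposition 3).

Sec. 2 recalls the models and Sec. 3 states the two theorems. Sec. 4 relates simulators to polynomials in both directions, and Sec. 5 evaluates the exponent. Sec. 6 discusses the scope of the results.

## 2. Bernoulli and Log-linear HMM Classifiers

An image is a sequence $O=(\mathbf o_1,\dots,\mathbf o_T)$ of columns in $\{0,1\}^D$, with $D\ge1$ fixed. A *word model* assigns it the score

$$Z(O)=\sum_{q_1,\dots,q_T}a(I,q_1)\prod_{s=1}^{T-1}a(q_s,q_{s+1})\;a(q_T,F)\prod_{s=1}^{T}b_{q_s}(\mathbf o_s),\qquad b_q(\mathbf o)=\prod_{i=1}^D b_{qi}(o_i). \tag{1}$$

All weights are nonnegative, and zero weights are allowed, as in left-to-right topologies. An *LLHMM of size $n$* consists of $W\ge2$ word models with at most $n$ states each. Its posterior is the normalization of the vector $\mathbf Z(O)=(Z_1(O),\dots,Z_W(O))$. It is a *BHMM* if the weights are probabilities and each score is multiplied by a word prior.

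The classifiers of Giménez et al. (2014) take this form after concatenating the character models of each word and turning each mixture component into a state. Size therefore counts the prototypes in a word model. Conversely, any classifier of the form (1) is one of theirs with a separate character for each word. Except in Sec. 4.3, we do not require word models to share parameters.

## 3. Simulation of γ-scaled Posteriors

Throughout, $0<\gamma<1$ and $0<\varepsilon<1$. For $\mathbf t\in\mathbb R_{>0}^W$, let

$$\phi(\mathbf t)=\frac{(t_1^\gamma,\dots,t_W^\gamma)}{\sum_v t_v^\gamma}.$$

The posterior used by γ-MMI is $\phi(\mathbf Z(O))$. Define

$$K_\varepsilon(\mathbf t)=\Big\{\mathbf v\in\mathbb R_{\ge0}^W:\ \big\|\mathbf v-\|\mathbf v\|_1\,\phi(\mathbf t)\big\|_1\le2\varepsilon\|\mathbf v\|_1\Big\}.$$

A nonzero vector belongs to this set exactly when its normalization is within total variation distance $\varepsilon$ of $\phi(\mathbf t)$. The set is a convex cone, because $\|\mathbf v\|_1$ is linear on nonnegative vectors. It is unchanged when $\mathbf t$ is rescaled, and membership is preserved under limits of $(\mathbf v,\mathbf t,\varepsilon)$ with $\mathbf t$ positive.

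An LLHMM $\mathbf Z'$ *$\varepsilon$-simulates* $\mathbf Z$ if $\mathbf Z'(O)$ is a nonzero element of $K_\varepsilon(\mathbf Z(O))$ whenever all entries of $\mathbf Z(O)$ are positive. Let $N(n)$ be the least size that suffices to $\varepsilon$-simulate every LLHMM of size $n$.

An *$\varepsilon$-scheme of degree $d$* is a nonzero tuple $\mathbf P=(P_1,\dots,P_W)$ of homogeneous polynomials of degree $d$, with nonnegative coefficients, such that $\mathbf P(\mathbf t)\in K_\varepsilon(\mathbf t)$ for all $\mathbf t\in\mathbb R_{>0}^W$. Let $d_\gamma(W,\varepsilon)$ be the least degree of such a scheme. Sec. 5.2 shows that it is finite.

**Theorem 1.** *Fix $D,W,\gamma,\varepsilon$, and let $d=d_\gamma(W,\varepsilon)$. There are constants $c,C>0$ such that, for all $n\ge2$,*

$$c\,(n/\ln n)^d\le N(n)\le C\,n^d .$$

*For large $n$, the lower bound already holds for left-to-right BHMMs on images of a single length $O(n)$.*

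**Theorem 2.** *Fix $0<\gamma<1$.*

*(a) As $\varepsilon\to0$, uniformly in $W\ge2$,*

$$d_\gamma(W,\varepsilon)=(1+o(1))\,\frac{W\ln^2(1/\varepsilon)}{4\pi^2\gamma}.$$

*(b) For each fixed $0<\varepsilon<1$, $d_\gamma(W,\varepsilon)=\Theta(W)$ as $W\to\infty$.*

## 4. Equivalence Between Simulators and Schemes

We prove Theorem 1 through two conversions, and then consider shared characters.

### 4.1. From Schemes to Classifiers

The product of two scores of the form (1) has the same form. Its states are pairs of states, and corresponding weights are multiplied. A nonnegative linear combination of scores is obtained by taking a disjoint union and scaling the initial weights. These are the standard closure operations (see Vergari et al., 2021).

Let $\mathbf P$ be an $\varepsilon$-scheme of degree $d$ and let $\mathbf Z$ have size $n$. Each monomial in $Z_1,\dots,Z_W$ needs at most $n^d$ states. Hence $\mathbf Z'=\mathbf P(\mathbf Z)$ is an LLHMM of size at most $\binom{d+W-1}{d}n^d$, and it $\varepsilon$-simulates $\mathbf Z$.

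### 4.2. From Classifiers to Schemes

The lower bound is trivial for $d=0$, so assume $d\ge1$. For every $r$ we construct a BHMM of size at most $2W(r+1)+2$. We show that its simulators have size $\Omega((r/\ln r)^d)$, which proves the theorem.

**The BHMM.** Put $M=W(r+1)$. For $x,y\in\{0,1\}^{W\times r}$, let $O(x,y)$ be the image whose first row is

$$0,\ (1,y_1),\dots,(1,y_W),\ (1,x_1),\dots,(1,x_W),\ 0,$$

and whose other rows are zero. The bits within each block are numbered $0,\dots,r$.

The model of word $w$ has three parts, traversed in order.

- The first is a chain of $w(r+1)$ states. Each of its last $r+1$ states may jump to the second part. Jump $i$, for $0\le i\le r$, enters that part at bit $i$ of the block $(1,y_w)$. The branching probabilities are chosen so that jump $i$ has probability proportional to $2^{-i}$.
- The second is a chain of $M+1$ states. Its first and last states emit a 1 in the first row with probability one.
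- The third is a single state that loops or stops, each with probability $1/2$.

Every other prototype entry equals $1/2$.

The path using jump $i$ has nonzero probability exactly when bit $i$ equals 1 in both $(1,y_w)$ and $(1,x_w)$. The time it spends in the loop is a constant minus $i$, which cancels the factor $2^{-i}$. With suitable word priors, therefore,

$$\mathbf Z(O(x,y))\propto\big(1+\langle x_w,y_w\rangle\big)_{w=1}^W. \tag{2}$$

Suppose that, along a sequence of values of $r$, these BHMMs have $\varepsilon$-simulators of size $o((r/\ln r)^d)$. We derive an $\varepsilon$-scheme of degree less than $d$, which is a contradiction.

**Step 1: removing the common factor.** Split each path of the simulator according to its state at the end of the block $(1,y_W)$. This gives

$$Z'_w(O(x,y))=\sum_{j\in J_w}A_j(x)B_j(y),\qquad A_j,B_j\ge0,$$

where the sets $J_w$ are disjoint and contain $R=o((r/\ln r)^d)$ indices in total. Add a sufficiently small constant to every $A_j$ and $B_j$. They become positive, and the error stays below $\varepsilon+1/r$ on these finitely many images.

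We now rescale in the manner of Sinkhorn (1964) and Forster (2002). With $y$ uniform, consider

$$\mathbb E_y\ln\sum_je^{\theta_j}B_j(y)\qquad\text{on the hyperplane }\sum_j\theta_j=0.$$

This function is at least $\max_j\theta_j$ minus a constant, so it has a minimizer. There its partial derivatives are all equal, and they sum to one. Consequently the functions

$$g_j(y)=\frac{R\,e^{\theta_j}B_j(y)}{\sum_ke^{\theta_k}B_k(y)}$$

satisfy $0<g_j\le R$ and $\mathbb E\,g_j=1$. Since $K_{\varepsilon+1/r}$ is a cone, for each $x$ there is a probability vector $\alpha(x)$ such that

$$\Big(\sum_{j\in J_w}\alpha_j(x)g_j(y)\Big)_w\in K_{\varepsilon+1/r}\big((1+\langle x_w,y_w\rangle)_w\big)\qquad\text{for all }y. \tag{3}$$

**Step 2: few relevant pixels.** Fix an integer $m\ge d$ and a number $\eta>0$. For a set $S$ of coordinates of $y$, let $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$ and $\hat g_j(S)=\mathbb E[g_j\chi_S]$.

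Consider the nonempty sets with $|S|\le Wm$ and $|\hat g_j(S)|\ge\eta$. Choose a maximal subfamily $S_1,\dots,S_k$ that is linearly independent over $\mathbb F_2$. Its union $U_j$ contains every set in the family.

We bound $k$ by the entropic proof of Chang's lemma (Impagliazzo et al., 2014). Under the uniform distribution, the signs $\chi_{S_i}$ are independent and unbiased. The distribution with density $g_j$ has relative entropy at most $\ln R$ with respect to the uniform one. By data processing and superadditivity, this is at least the sum of the relative entropies of the $k$ signs. By Pinsker's inequality, each of these is at least $\eta^2/2$. Thus

$$|U_j|\le2Wm\,\eta^{-2}\ln R=O(\ln r).$$

**Step 3: random restriction.** Form a set $\Omega$ by choosing $m$ coordinates of each $y_w$ uniformly and independently across words. Any $d$ given coordinates lie in $\Omega$ with probability at most $(m/r)^d$. Therefore

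$$\Pr\big[\,|\Omega\cap U_j|\ge d\text{ for some }j\,\big]\le\sum_j(m|U_j|/r)^d=o(1).$$

For large $r$, fix an $\Omega$ for which this event fails, and let $x$ be its indicator. Identify $z=y_\Omega$ with an element of $\{0,1\}^{W\times m}$. Then $\langle x_w,y_w\rangle=|z_w|$, the number of ones in $z_w$.

Average (3) over all $y$ with $y_\Omega=z$. The result stays in the same convex cone, and $g_j$ is replaced by $\sum_{S\subseteq\Omega}\hat g_j(S)\chi_S(z)$. This differs by at most $2^{Wm}\eta$ from

$$h_j(z)=\sum_{S\subseteq\Omega\cap U_j}\hat g_j(S)\chi_S(z)=\mathbb E\big[g_j\mid y_{\Omega\cap U_j}\big].$$

The function $h_j$ is nonnegative, has mean one and depends on at most $d-1$ bits.

Set $H_w=\sum_{j\in J_w}\alpha_j(x)h_j$. Each $H_w$ is a nonnegative combination of conjunctions of at most $d-1$ literals, and $\mathbb E\sum_wH_w=1$. For fixed $m$, such tuples form a compact set. Letting $r\to\infty$ and then $\eta\to0$ along subsequences, we obtain such a tuple with

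$$\mathbf H(z)\in K_\varepsilon\big((1+|z_w|)_w\big)\qquad\text{for all }z\in\{0,1\}^{W\times m}. \tag{4}$$

**Step 4: passing to polynomials.** Average (4) over all $z$ with $|z_v|=u_v$ for each $v$. Write $(u)_k=u(u-1)\cdots(u-k+1)$. A conjunction with $k_v$ positive and $l_v$ negated literals in block $v$ averages to a positive constant, independent of $\mathbf u$, times

$$\prod_v(u_v)_{k_v}\,\frac{(m-u_v)_{l_v}}{(m)_{l_v}}.$$

For fixed $\mathbf u$, the fractions tend to one as $m\to\infty$. The number of types $(w,\mathbf k,\mathbf l)$ does not depend on $m$. Normalize their coefficients to sum to one and take a convergent subsequence. We obtain $c_{w\mathbf k}\ge0$, not all zero, such that

$$\Big(\sum_{|\mathbf k|\le d-1}c_{w\mathbf k}\prod_v(u_v)_{k_v}\Big)_w\in K_\varepsilon(\mathbf 1+\mathbf u)$$

for every vector $\mathbf u$ of nonnegative integers.

Let $d'\le d-1$ be the largest $|\mathbf k|$ carrying a nonzero coefficient. Given $\mathbf t>0$, put $u_v=\lfloor\sigma t_v\rfloor$, divide by $\sigma^{d'}$ and let $\sigma\to\infty$. The limit shows that

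$$P_w(\mathbf t)=\sum_{|\mathbf k|=d'}c_{w\mathbf k}\prod_vt_v^{k_v}$$

is an $\varepsilon$-scheme of degree $d'<d$. This proves Theorem 1. ∎

### 4.3. Shared Characters

The simulator of Sec. 4.1 has a separate model for each word. This freedom cannot be withdrawn. With shared characters, a two-letter word $ij$ has score

$$Z_{ij}(O)=c_{ij}\sum_{s=1}^{T-1}f_i(\mathbf o_1,\dots,\mathbf o_s)\,f_j(\mathbf o_{s+1},\dots,\mathbf o_T), \tag{5}$$

where the $f_i$ are character models and the $c_{ij}$ are free word weights.

**Proposition 3.** *Take the nine two-letter words over three characters. There is a classifier of the form (5) such that, for every $0<\gamma<1$ and all sufficiently small $\varepsilon$, no classifier of the form (5) $\varepsilon$-simulates it.*

*Proof.* For $i=1,2,3$, let $f_i$ give score $i$ to every one-column image and score 1 to every two-column image. Three states suffice. Put $c_{ij}=1$. Images $O_2$ and $O_3$ of lengths two and three then have scores $ij$ and $i+j$.

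For any classifier (5) with positive scores on $O_2$, the entrywise quotient of its $3\times3$ posterior matrices on $O_3$ and $O_2$ has rank at most two. Indeed, the weights $c_{ij}$ cancel, leaving a matrix of rank at most two with rescaled rows and columns. If simulators existed for arbitrarily small $\varepsilon$, taking limits would show that $[(i+j)^\gamma/(ij)^\gamma]$ has rank at most two.

However, $[(i+j)^\gamma]$ is nonsingular (cf. Bhatia and Jain, 2015). To see this, write $x^\gamma=c\int_0^\infty(1-e^{-xs})s^{-1-\gamma}ds$ with $c>0$. On nonzero vectors with $\sum_iv_i=0$, the quadratic form of the matrix equals

$$-c\int_0^\infty\Big(\sum_iv_ie^{-is}\Big)^2s^{-1-\gamma}ds<0.$$

So the matrix has two negative eigenvalues. Its trace is positive, so the third is positive. ∎

## 5. Value of the Exponent

Write $\ell=\ln(1/\varepsilon)$. Let $E_k$ be the least uniform error in approximating $x^\gamma$ on $[0,1]$ by a ratio of real polynomials of degree at most $k$. We use two published facts, valid for $0<\gamma<1$.

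- **(F1)** As $k\to\infty$, $E_k\sim4^{1+\gamma}\sin(\pi\gamma)\,e^{-2\pi\sqrt{\gamma k}}$ (Stahl, 2003).
- **(F2)** The best approximant has $k$ zeros and $k$ poles, all real and negative. Its error equals $\pm E_k$, with alternating signs, at $2k+2$ points of $[0,1]$ (Saff and Stahl, 1995; restated by Harizanov et al., 2018, Lemma 2.5).

For a scheme of degree $d$, put $Q=\sum_wP_w$ and $p_w=P_w/Q$. Let $\mathbf t[w\leftarrow x]$ denote $\mathbf t$ with coordinate $w$ replaced by $x$. The *slopes* $\mu_w=t_w\,\partial_wQ/Q$ are nonnegative. Euler's identity and Jensen's inequality give

$$\sum_w\mu_w(\mathbf t)=d,\qquad Q(\mathbf t[w\leftarrow xt_w])\ge x^{\mu_w(\mathbf t)}Q(\mathbf t)\quad(x>0). \tag{6}$$

For nonzero nonnegative vectors, the triangle inequality also gives

$$\frac12\Big\|\frac{\mathbf v}{\|\mathbf v\|_1}-\frac{\mathbf u}{\|\mathbf u\|_1}\Big\|_1\le\frac{\|\mathbf v-\mathbf u\|_1}{\|\mathbf u\|_1}. \tag{7}$$

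### 5.1. Lower Bound for Small Errors

We find a coordinate line on which the scheme is accurate and behaves like a rational function of degree about $d/W$.

Fix $0<\delta<1/10$. In this subsection, constants depend only on $\gamma$ and $\delta$. Consider an $\varepsilon$-scheme of degree $d$. We may assume $d\le W\ell^2/\gamma$, since otherwise the desired bound holds. Put

$$k=\Big\lceil\frac{d}{W(1-\delta)(1-3\delta)}+\ell\Big\rceil=O(\ell^2).$$

By (F2) and continuity, there are points $0<x_1<\dots<x_{2k+2}\le1$ at which the error of the best approximant alternates in sign and has modulus at least $E_k/2$.

Draw the coordinates of $\mathbf t$ independently. Each equals 1 with probability $1-\delta$, and equals each $x_i/e$ with probability $\delta/(2k+2)$. Draw $w$ uniformly, and set

$$S=\sum_{v\ne w}t_v^\gamma,\qquad\mu=\mu_w(\mathbf t[w\leftarrow1]),\qquad\Delta=\sum_x\Big|p_w(\mathbf t[w\leftarrow x])-\frac{x^\gamma}{S+x^\gamma}\Big|,$$

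where $x$ ranges over the $2k+3$ possible values of a coordinate. From (6) and the accuracy of the scheme,

$$\mathbb E\,\mu\le\frac d{W(1-\delta)},\qquad\mathbb E\,\Delta\le\frac{(4k+4)\varepsilon}{\delta W},\qquad\Pr[S<1]\le\delta.$$

Let $\varepsilon'=(4k+4)\varepsilon/\delta^2$. By Markov's inequality, the events $\mu>k-\ell$ and $W\Delta>\varepsilon'$ have probabilities at most $1-3\delta$ and $\delta$. Hence some choice of $\mathbf t$ and $w$ satisfies

$$\mu\le k-\ell,\qquad1\le S\le W,\qquad W\Delta\le\varepsilon'.$$

Let $P(x)$ and $Q(x)$ be the restrictions of $P_w$ and $Q$ to this line. Let $\tilde P$ and $\tilde Q$ be their truncations to degree $k$. For $0<x\le1/e$, (6) gives $x^kQ(1)\le x^{k-\mu}Q(x)\le\varepsilon Q(x)$. Since the coefficients are nonnegative,

$$0\le Q(x)-\tilde Q(x)\le\varepsilon Q(x),\qquad0\le P(x)-\tilde P(x)\le\varepsilon\,\frac{P(1)}{Q(1)}\,Q(x).$$

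Also $S\,P(1)/Q(1)\le1+\varepsilon'$. At each point $x=x_i/e$, it follows that

$$\frac{S\tilde P}{Q}=\frac{S\,x^\gamma}{S+x^\gamma}+O(\varepsilon'),\qquad\frac{\tilde Q-\tilde P}{Q}=\frac S{S+x^\gamma}+O(\varepsilon').$$

Here $S/(S+x^\gamma)\ge1/2$. For small $\varepsilon$, the rational function

$$\frac{e^\gamma S\,\tilde P(x/e)}{\tilde Q(x/e)-\tilde P(x/e)}$$

therefore has a positive denominator at every $x_i$, and approximates $x_i^\gamma$ within $O(\varepsilon')$.

Its error cannot be below $E_k/2$ at all these points. Otherwise its difference from the best approximant, after clearing denominators, would be a polynomial of degree at most $2k$ with $2k+1$ sign changes. Thus $E_k=O(\ell^2\varepsilon)$, and (F1) yields $2\pi\sqrt{\gamma k}\ge\ell-O(\ln\ell)$. Consequently

$$\frac dW\ge(1-\delta)(1-3\delta)\Big(\frac{\ell^2}{4\pi^2\gamma}-O(\ell\ln\ell)\Big).$$

No constant depends on $W$, and $\delta$ is arbitrary. This proves the lower bound in Theorem 2(a).

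### 5.2. Upper Bound for Small Lexicons

We put univariate approximants over a common denominator, as in Beigel et al. (1995). By (F2), for large $k$ the best approximant can be written as $A/B$ with positive coefficients. Let $\Sigma=\sum_vt_v$ and define

$$P_w(\mathbf t)=\Sigma^{Wk}A(t_w/\Sigma)\prod_{v\ne w}B(t_v/\Sigma).$$

These polynomials are homogeneous of degree $Wk$ and have nonnegative coefficients. The vector $\mathbf P(\mathbf t)$ is proportional to $((A/B)(t_w/\Sigma))_w$.

Since $\sum_w(t_w/\Sigma)^\gamma\ge1$, (7) bounds the error by $WE_k$. By (F1),

$$d_\gamma(W,\varepsilon)\le\frac{W\,(\ell+\ln W+O(1))^2}{4\pi^2\gamma}. \tag{8}$$

This matches the lower bound when $W$ is bounded.

### 5.3. Upper Bound for Large Lexicons

To remove $\ln W$ from (8), we let all words draw on a common degree budget. The construction is a form of rejective sampling (Hájek, 1964).

Fix $0<\eta<1$. Constants now depend only on $\gamma$ and $\eta$. For $j\ge1$, define

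$$\kappa=\frac{(1+\eta)\gamma}{4\pi^2},\qquad u_j=\sqrt{j/\kappa},\qquad\omega_j=\frac{\sin\pi\gamma}{\pi}\,\frac{e^{\gamma u_j}}{2\kappa u_j},\qquad\mathcal R(z)=\sum_{j\ge1}\frac{\omega_j\,z}{z+e^{u_j}}.$$

This is an untruncated version of the tapered quadrature of Herremans et al. (2023). Appendix A proves that, for some $0<\theta_0<\pi/2$,

$$|\mathcal R(z)-z^\gamma|\le C\qquad(z\ne0,\ |\arg z|\le\theta_0). \tag{9}$$

**The scheme.** Put $L=(1+\eta)\ell/\gamma$ and $d=\lceil\kappa WL^2\rceil$. Give each pair $(v,j)$ the weight $\xi_{vj}=t_ve^{-u_j}$, and define

$$P_w(\mathbf t)=\sum_{|A|=d}\Big(\sum_{j:(w,j)\in A}\omega_j\Big)\prod_{(v,j)\in A}\xi_{vj},$$

where $A$ ranges over sets of $d$ pairs. The series converges because $\sum_je^{-u_j}$ and $\sum_j\omega_je^{-u_j}$ are finite. It defines a homogeneous polynomial of degree $d$ with nonnegative coefficients.

Fix $\mathbf t>0$. By homogeneity, we may rescale it so that the numbers $\nu_{vj}=\xi_{vj}/(1+\xi_{vj})$ sum to $d$. Let $X_{vj}$ be independent Bernoulli variables with these means. Write

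$$X=\sum_{v,j}X_{vj},\qquad V=\operatorname{Var}X,\qquad Y_w=\sum_j\omega_jX_{wj}.$$

Then $P_w(\mathbf t)$ equals $\mathbb E[Y_w\mathbf 1_{X=d}]$ times a factor that does not depend on $w$.

**Error in terms of $V$.** Let $\psi(\theta)=\mathbb E\,e^{i\theta(X-d)}$. By independence,

$$\mathbb E\big[Y_we^{i\theta(X-d)}\big]=\mathcal R(t_we^{i\theta})\,\psi(\theta)\qquad(|\theta|<\pi).$$

The inequality $|1-\nu+\nu e^{i\theta}|\le\exp(-\nu(1-\nu)(1-\cos\theta))$ gives

$$|\psi(\theta)|\le e^{-V(1-\cos\theta)},\qquad\big|\mathbb E[Y_we^{i\theta(X-d)}]\big|\le e^{1/2}\,\mathcal R(t_w)\,e^{-V(1-\cos\theta)}.$$

In the second bound, each term of $Y_w$ omits one factor of $\psi$, whose variance is at most $1/4$.

Apply Fourier inversion, using (9) for $|\theta|\le\theta_0$ and the second bound elsewhere. With $c=1-\cos\theta_0$,

$$2\pi\,\mathbb E[Y_w\mathbf 1_{X=d}]=t_w^\gamma\Lambda+O(V^{-1/2})+O\big((1+t_w^\gamma)e^{-cV}\big),\qquad\Lambda=\int_{-\theta_0}^{\theta_0}e^{i\gamma\theta}\psi(\theta)\,d\theta.$$

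The number $\Lambda$ is real and does not depend on $w$. Along any sequence of instances with $V\to\infty$, Lindeberg's theorem gives $\psi(s/\sqrt V)\to e^{-s^2/2}$. The bound on $|\psi|$ permits dominated convergence, so $\sqrt V\Lambda\to\sqrt{2\pi}$. Hence $\Lambda\ge V^{-1/2}$ whenever $V$ exceeds a constant. In that case, (7) bounds the error of the scheme at $\mathbf t$ by

$$O\Big(\frac W{\sum_wt_w^\gamma}+\sqrt V\,e^{-cV}\Big). \tag{10}$$

**Both terms are small.** Let $s_w=\max(0,\ln t_w)$. Comparing the sum with an integral,

$$\sum_j\nu_{wj}\le\int_0^\infty\min(1,e^{s_w-u})\,2\kappa u\,du\le\kappa(s_w+2)^2.$$

Summing over $w$ gives

$$\sum_w(s_w+2)^2\ge WL^2. \tag{11}$$

The function $x\mapsto\cosh(\gamma\sqrt x)$ is convex and increasing. By (11), the average of $\cosh(\gamma(s_w+2))$ is at least $\cosh(\gamma L)$. Since $\cosh(\gamma(s_w+2))\le e^2(1+t_w^\gamma)$, we get

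$$\frac1W\sum_wt_w^\gamma\ge\frac{\varepsilon^{-1-\eta}}{2e^2}-1.$$

For small $\varepsilon$, the first term of (10) is therefore $O(\varepsilon^{1+\eta})$.

Next, if $s_w>0$, at least $2\kappa s_w-1$ indices $j$ satisfy $s_w<u_j\le s_w+1$. Each has $\nu_{wj}(1-\nu_{wj})\ge1/6$. By (11) and the triangle inequality in $\mathbb R^W$,

$$6V\ge\sum_w(2\kappa s_w-1)_+\ge\Big(\sum_w(2\kappa s_w-1)_+^2\Big)^{1/2}\ge\sqrt W\,(2\kappa L-4\kappa-1).$$

Thus $V\ge c'\sqrt W\,\ell$ for small $\varepsilon$, with $c'>0$. If $W\ge W_0=(4/(cc'))^2$, the second term of (10) is $O(\varepsilon^2)$.

So, for all $W\ge W_0$ and all $\varepsilon$ below a threshold depending only on $\gamma$ and $\eta$, we have an $\varepsilon$-scheme of degree at most

$$(1+\eta)^3\,\frac{W\ell^2}{4\pi^2\gamma}+1.$$

For $W<W_0$ we use (8). Since $\eta$ is arbitrary, Theorem 2(a) follows. ∎

### 5.4. Large Errors

The degree $d_\gamma(W,\varepsilon)$ is nonincreasing in $\varepsilon$, so part (a) gives the upper bound in Theorem 2(b).

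For the lower bound, fix $\varepsilon<1$ and an $\varepsilon$-scheme of degree $d$. Choose $\rho>1$ so large that

$$\delta=\rho^{-\gamma/2}+\rho^{-(1-\gamma)/2}\qquad\text{satisfies}\qquad\frac1{1+\delta}-e\delta>\varepsilon.$$

Draw the $t_w$ independently from $\{1/\rho,\,1,\,\rho\}$, with probabilities

$$\beta_-:\beta_0:\beta_+=1:\rho^{-\gamma/2}:\rho^{-\gamma-1/2}.$$

By the law of large numbers, the expected mass that $\phi(\mathbf t)$ assigns to $\{w:t_w=1\}$ tends to $1/(1+\delta)$ as $W\to\infty$.

Call $w$ *flat* if $\mu_w(\mathbf t[w\leftarrow\rho])\le1/\ln\rho$. This does not depend on $t_w$. By (6) and Markov's inequality, the expected number of words that are not flat is at most $d\ln\rho/\beta_+$.

Restrict $P_w$, $Q$ and $p_w$ to the line of a flat word. Then $Q(1)\ge Q(1/\rho)$, and (6) gives $Q(1)\ge Q(\rho)/e$. Separating the constant term of $P_w$ gives $P_w(1)\le P_w(1/\rho)+P_w(\rho)/\rho$. Therefore

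$$p_w(1)\le p_w(1/\rho)+\frac e\rho\,p_w(\rho).$$

Let $G$ be the set of flat words with $t_w=1$. Taking expectations, and using $\sum_wp_w=1$,

$$\mathbb E\sum_{w\in G}p_w(\mathbf t)\le\frac{\beta_0}{\beta_-}+\frac{e\beta_0}{\rho\beta_+}\le e\delta.$$

On the other hand, each word with $t_w=1$ has mass at most $\rho^\gamma/W$ under $\phi(\mathbf t)$. Comparing the two masses of $G$ yields

$$\varepsilon\ge\frac1{1+\delta}-o(1)-\frac{\rho^\gamma\ln\rho}{\beta_+}\cdot\frac dW-e\delta.$$

By the choice of $\rho$, the ratio $d/W$ is bounded away from zero for large $W$. ∎

## 6. Concluding Remarks and Future Work

The equivalence of Giménez et al. (2014) preserves size. Its extension to the posteriors of γ-MMI raises the worst-case size to $n^{d+o(1)}$, where for small errors every word adds about $\ln^2(1/\varepsilon)/(4\pi^2\gamma)$ to the exponent. In particular, exact simulation admits no polynomial bound, even for two words. Thus γ-MMI fits a different family of posteriors from MMI even in exact arithmetic.

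We have not shown that this difference causes the gain observed on RIMES. The lower bound is a worst case over models and images, and Theorem 1 lets $n$ grow with all other parameters fixed. Three questions remain open: whether the factor $(\ln n)^d$ can be removed, what the exponent is when the error is averaged over a distribution of images, and how it behaves when $\gamma$ and $\varepsilon$ tend to zero together.

## Appendix A. Proof of the quadrature bound (9)

Choose $\tau$ with $\pi/(1+\eta)<\tau<\pi$, so that $4\pi\kappa\tau>\gamma$. Put $\theta_0=(\pi-\tau)/2$. For $|\arg z|\le\theta_0$, define

$$f(u)=\frac{\sin\pi\gamma}{\pi}\,\frac{e^{\gamma u}z}{z+e^u}.$$

Then $\int_{-\infty}^\infty f(u)\,du=z^\gamma$ and $\mathcal R(z)=\sum_jf(u_j)/(2\kappa u_j)$.

In the strip $|\operatorname{Im}u|\le\tau$, we have $|\arg(e^u/z)|\le\pi-\theta_0$. Hence $f$ is analytic there, and

$$|f(u)|\le C\,e^{\gamma\operatorname{Re}u}\min\big(1,|z|e^{-\operatorname{Re}u}\big), \tag{A.1}$$

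with $C$ independent of $z$.

Let $u_*=\sqrt{1/(2\kappa)}$. Let $\Gamma_\pm$ run vertically from $u_*$ to $u_*\pm i\tau$ and then horizontally to $+\infty\pm i\tau$. Between these paths, the function $\pi\cot(\pi\kappa u^2)$ has poles exactly at the $u_j$, with residues $1/(2\kappa u_j)$.

Apply the residue theorem to $f(u)\,\pi\cot(\pi\kappa u^2)$, closing the contour at $\operatorname{Re}u=\sqrt{(J+1/2)/\kappa}$ for an integer $J\to\infty$. On these closing segments, $\kappa u^2$ stays a fixed distance from the integers, so the cotangent is bounded. By (A.1) and $\gamma<1$, their contribution vanishes.

On $\Gamma_\pm$, use the identity $\cot\pi v=\mp i\big(1+2/(e^{\mp2\pi iv}-1)\big)$. By Cauchy's theorem, $\int_{\Gamma_\pm}f=\int_{u_*}^\infty f$. We obtain

$$\mathcal R(z)-\int_{u_*}^\infty f(u)\,du=\sum_\pm\int_{\Gamma_\pm}\frac{f(u)\,du}{e^{\mp2\pi i\kappa u^2}-1}.$$

On the two vertical pieces, the denominators do not vanish and $f$ is bounded uniformly in $z$. On the horizontal pieces, the integrands are $O(e^{(\gamma-4\pi\kappa\tau)\operatorname{Re}u})$, again uniformly in $z$. The right-hand side is therefore bounded. Finally, $\int_{-\infty}^{u_*}|f|$ is bounded by (A.1), which proves (9). ∎

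## References

Beigel, R., Reingold, N., Spielman, D., 1995. PP is closed under intersection. Journal of Computer and System Sciences 50, 191–202.

Bhatia, R., Jain, T., 2015. Inertia of the matrix $[(p_i+p_j)^r]$. Journal of Spectral Theory 5, 71–87.

Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D., 2016. Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM 63. arXiv:1309.0563.

Forster, J., 2002. A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences 65, 612–625.

Giménez, A., Andrés-Ferrer, J., Juan, A., 2014. Discriminative Bernoulli HMMs for isolated handwritten word recognition. Pattern Recognition Letters 35, 157–168.

Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D., 2016. Rectangles are nonnegative juntas. SIAM Journal on Computing 45, 1835–1869.

Guo, C., Pleiss, G., Sun, Y., Weinberger, K.Q., 2017. On calibration of modern neural networks, in: ICML.

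Hájek, J., 1964. Asymptotic theory of rejective sampling with varying probabilities from a finite population. Annals of Mathematical Statistics 35, 1491–1523.

Harizanov, S., Lazarov, R., Marinov, P., Margenov, S., Vutov, Y., 2018. Optimal solvers for linear systems with fractional powers of sparse SPD matrices. arXiv:1612.04846.

Heigold, G., Ney, H., Lehnen, P., Gass, T., Schlüter, R., 2011. Equivalence of generative and log-linear models. IEEE Transactions on Audio, Speech, and Language Processing 19, 1138–1148.

Herremans, A., Huybrechs, D., Trefethen, L.N., 2023. Resolution of singularities by rational functions. SIAM Journal on Numerical Analysis 61. arXiv:2302.02743.

Impagliazzo, R., Moore, C., Russell, A., 2014. An entropic proof of Chang's inequality. SIAM Journal on Discrete Mathematics 28, 173–176.

Kothari, P.K., Meka, R., Raghavendra, P., 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: STOC. arXiv:1610.02704.

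Mattei, P.A., Loureiro, B., 2026. The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862.

Povey, D., 2003. Discriminative Training for Large Vocabulary Speech Recognition. Ph.D. thesis. University of Cambridge.

Saff, E.B., Stahl, H., 1995. Asymptotic distribution of poles and zeros of best rational approximants to $x^\alpha$ on $[0,1]$. Banach Center Publications 31, 329–348.

Schlüter, R., Macherey, W., 1998. Comparison of discriminative training criteria, in: ICASSP, pp. 493–496.

Sinkhorn, R., 1964. A relationship between arbitrary positive matrices and doubly stochastic matrices. Annals of Mathematical Statistics 35, 876–879.

Stahl, H., 2003. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. Acta Mathematica 190, 241–306.

Vergari, A., Choi, Y., Liu, A., Teso, S., Van den Broeck, G., 2021. A compositional atlas of tractable circuit operations: from simple transformations to complex information-theoretic queries. arXiv:2102.06137.

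Wegmann, S., Gillick, L., 2010. Why has (reasonably accurate) automatic speech recognition been so hard to achieve? arXiv:1003.0206.
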